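# The Price of Missing Self-Loops in Degree Corrected Mixed Membership Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most recorded networks have no self-loops, while the models used to study them often include loops to simplify the algebra. In the Degree-Corrected Mixed Membership (DCMM) model the loops have a special role: the connectivity matrix $P$ has unit diagonal, so the degree parameter $\theta_i$ of a pure node is the square root of its loop probability. We ask how much is lost when the loops are not observed, imposing no eigenvalue lower bound or gap. Let $\tau\lesssim d$ be the expected number of loops, which is $\|\theta\|^2$ when all nodes are pure. With loops, the minimax error for $\tau$ has order $\sqrt d$. Without them, it is multiplied by $r/\log^2 r$ when $P$ is positive semidefinite of rank $r$, until it reaches the trivial order $d$. This holds for sparse and dense graphs with arbitrary degree heterogeneity. Under size restrictions, the factor is $r/\log r$ for indefinite $P$ and $\sqrt{K\log K}$ for $K$ pure communities. We deduce optimal rates for each $\theta_i$ and for the average entry of $P$ in nearly pure, nearly regular models. Our main estimator is read off from one determinant, and can be consistent when every community eigenvalue is far below the noise level.

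## 1. Introduction

Two individuals in a social network can differ in whom they connect to and in how active they are. Network models separate these effects by giving each node a community profile and a degree parameter. The degree-corrected block model (Karrer and Newman, 2011) does so with one community per node. The DCMM model (Jin, Ke and Luo, 2024) lets a node belong to several.

Specifically, node $i\in[n]$ has a degree parameter $\theta_i>0$ and a probability vector $\pi_i\in\mathbb R^K$, the $i$th row of $\Pi$. The matrix $P\in\mathbb R^{K\times K}$ is symmetric and nonnegative with unit diagonal. With $\Theta=\operatorname{diag}(\theta)$, the symmetric adjacency matrix $X$ satisfies
$$
H=\Theta\Pi P\Pi^T\Theta\in[0,1]^{n\times n},\qquad X_{ij}\sim\text{Bernoulli}(H_{ij})\ \text{ independently for } i\le j .
$$
Write $X^\circ$ for $X$ with its diagonal erased.

Jiang and Fan (2024) study optimal estimation of $P$ and $\Theta$ when $K$ is fixed and all $K$ eigenvalues exceed the noise. They keep the loops as a matter of convenience. However, the unit diagonal gives $\theta_i^2=H_{ii}$ at a pure node, so $\Theta$ is defined through the very entries that $X^\circ$ lacks. Node degrees do not supply this scale, since shrinking the off-diagonal entries of $P$ and inflating $\Theta$ can leave them unchanged. The scale is measured by
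$$
\tau:=\operatorname{tr}H=\sum_{i=1}^n\theta_i^2\,\pi_i^TP\pi_i .
$$
In the dot product parameterization $H=ZZ^T$ behind Jiang and Fan's lower bounds, $\tau=\|Z\|_F^2$.

This paper determines what the loops are worth. Section 2 defines the parameter classes. Section 3 gives estimators and matching lower bounds for $\tau$, and then for $\Theta$ and the average entry of $P$. Section 4 gives an example, Section 5 discusses limitations, and the proofs are in the appendices.

Existing guarantees for DCMM parameters (Jin, Ke and Luo, 2024; Ke and Wang, 2022; Jiang and Fan, 2024) and for diagonal imputation (Zhang, Cai and Wu, 2022) require eigenvalues above the noise. Without that condition, a rank-$r$ spectral truncation estimates $\tau$ to within $4r\|X^\circ-H\|$. At degree $d$ this is of order $r\sqrt d$ at best, which is uninformative once $r\gtrsim\sqrt d$. The closest work concerns spectral functionals. Kong and Valiant (2017) and Khetan and Oh (2017) estimate spectra from cycle counts, and Thépaut and Verzelen (2021) give minimax bounds for Schatten norms under Gaussian noise. These papers do not treat a missing diagonal under Bernoulli noise with unknown variances. Our contributions are i) a polynomial-time estimator that improves the spectral bound by a factor $\log^2 r$, and ii) lower bounds that match it, including the logarithms. For fixed $K$ the price is a constant, which agrees with Jiang and Fan's view of the loops. It diverges as the rank grows.

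Several ideas are borrowed. Polynomial approximation with moment-matching priors goes back to Lepski, Nemirovski and Spokoiny (1999); Carpentier et al. (2021) use it under a one-sided constraint. Chen, Cheng and Fan (2021) showed that asymmetric noise reduces eigenvalue bias. The orthogonal expansion of a random determinant appears in Basak and Zeitouni (2020) and Bordenave, Chafaï and García-Zelada (2022). Our second-moment calculations follow Mossel, Neeman and Sly (2015), and the scale $K\log K$ is that of the detection threshold of Banks et al. (2016).

## 2. Notation and Assumptions

Throughout, $c,C$ and the constants in $\lesssim,\asymp$ are absolute, while $C_\alpha$ may depend on $\alpha$. The norm $\|\cdot\|$ is Euclidean or spectral. A node is *pure* if $\pi_i$ is a coordinate vector. We write $\lambda_j$ for the nonzero eigenvalues of $H$. For $2\le r\le n$ and $\gamma\in\{1,2\}$, put
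$$
\psi_\gamma(r)=r/(\log r)^\gamma .
$$
We consider three classes. The subscript on the first two records the exponent $\gamma$.

**Assumption 1** (class $\mathcal Q_2(r,d)$). $P\succeq0$, $\operatorname{rank}P\le r$ and $\tau\le d$.

**Assumption 2** (class $\mathcal Q_1(r,d)$). $\operatorname{rank}P\le r$, $\|P\|_{\max}\le3$, $\|\theta\|^2\le d$ and $\theta_{\max}^2\le1/r$.

**Assumption 3** (class $\mathcal B(K,d)$). All nodes are pure, there are at most $K$ communities, $\|P\|_{\max}\le 3$ and $\theta_{\max}^2\le d/n$.

Assumption 1 restricts neither the memberships nor the degree heterogeneity. Assumption 2 permits disassortative structure, at the cost of a sparsity condition. In both, $r=K$ when $P$ is nonsingular. When the $\theta_i$ are comparable and the entries of $P$ are of order one, $\tau$ has the order of the average degree.

For a target $f$ and a class $\mathcal Q$, define the minimax error
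$$
\mathcal E(f;\mathcal Q)=\inf\Big\{\varepsilon:\ \text{some }\hat f(X)\text{ satisfies }\sup_{\mathcal Q}\mathbb P(|\hat f-f|>\varepsilon)\le\tfrac14\Big\}.
$$
Define $\mathcal E^\circ$ in the same way for estimators that see only $X^\circ$. Estimators may be randomized.

## 3. Main Results

### 3.1 Estimators for $\tau$

With loops, $\operatorname{tr}X$ has mean $\tau$ and variance at most $\tau\le 3d$ in each class. Without loops, cycles of length $\ell\ge3$ still carry information on $\sum_j\lambda_j^\ell$, and we must extrapolate to $\ell=1$. To handle large and small eigenvalues together, we use
$$
u(x)=\frac{x}{1+x^4},\qquad\text{for which}\qquad x=x^4u(x)+u(x),\quad |u(x)|\le \min\{|x|,1\}. \tag{1}
$$
For $z,w\in\mathbb C$, and with $u=u(x)$, define the polynomial
$$
q_{z,w}(x)=(1+x^4)^5\big(1-z^3u^3-z^4u^4-z^5u^5+wx^4u\big)=:1+\sum_{j=3}^{21}q_j(z,w)x^j .
$$
Let $A=A_{z,w}$ be the $21\times21$ matrix with $A(j,j+1)=1$ for $j\le20$, with $A(j,1)=(-1)^{j-1}q_j(z,w)$ for $j\ge3$, and with zeros elsewhere. Its directed cycles are $1\to2\to\dots\to j\to1$ for $j\ge 3$. Hence
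$$
\det(I+xA_{z,w})=q_{z,w}(x),\qquad A(a,b)A(b,a)=0\ \text{ for all }a,b. \tag{2}
$$
Define $c_\ell$ by $-\log(1-t^3-t^4-t^5)=\sum_{\ell\ge3}c_\ell t^\ell$. Every $\ell\ge3$ is a sum of terms from $\{3,4,5\}$, so $c_\ell\ge1/\ell$.

Finally, let $\mathsf T_k$ be the $k$th Chebyshev polynomial, put $b_k(u)=(1-\mathsf T_k(1-2u))/(2k^2)$, and set
$$
p_k=b_k+\frac{k^2-1}{3}\,b_k^2\quad(\gamma=2),\qquad p_k=\frac{(-1)^{k-1}\,\mathsf T_{2k-1}}{2k-1}\quad(\gamma=1).
$$
In both cases $p_k(u)=u+\sum_{\ell=3}^{2k}p_{k,\ell}u^\ell$, by Lemma A.3.

> **Algorithm 1** (estimation of $\tau$ without loops).
> **Input:** $X^\circ$, $d$, $\gamma$, a level $\alpha\in(0,1)$ and an integer $k\ge1$.
> 1. Set $\sigma=C_0\sqrt{d/\alpha}$, for a large absolute constant $C_0$. Draw $g_1,\dots,g_n$ independently and uniformly from $[21]$.
> 2. Form $Y_{z,w}(i,j)=21\,\sigma^{-1}A_{z,w}(g_i,g_j)X^\circ_{ij}$. If $\det(I+Y_{0,0})=0$, return $0$.
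> 3. Expand $F(z,w)=\log\{\det(I+Y_{z,w})/\det(I+Y_{0,0})\}$ at the origin. Let $\hat m_*=\partial_wF(0,0)$, and let $\hat m_\ell$ be $-1/c_\ell$ times the coefficient of $z^\ell$ in $F(z,0)$.
> 4. Return $\hat\tau_k=\sigma\big(\hat m_*-\sum_{\ell=3}^{2k}p_{k,\ell}\,\hat m_\ell\big)$.

The determinant is a polynomial of degree at most $5n$, so the algorithm uses $\operatorname{poly}(n,k)$ arithmetic operations. By (2), each edge enters $Y$ at most once. Given $g$, the entries of $Y$ are therefore independent, and $\det(I+Y)$ is unbiased for $\det(I+\mathbb E[Y\mid g])$. No noise variance has to be estimated.

**Proposition 3.1.** *Under Assumption 1 or 2, put $x_j=\lambda_j/\sigma$. With probability at least $1-\alpha$,*
$$
\Big|\hat m_*-\sum_jx_j^4u(x_j)\Big|\le C\qquad\text{and}\qquad\Big|\hat m_\ell-\sum_ju(x_j)^\ell\Big|\le C\ell\,4^\ell\ \text{ for all }\ell\ge3 .
$$

These errors depend on neither $n$ nor the rank.

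**Theorem 3.1.** *There is an absolute constant $C_1$ such that, for every model in $\mathcal Q_\gamma(r,d)$, with probability at least $1-\alpha$,*
$$
|\hat\tau_k-\tau|\le\frac43\sum_j\min\Big\{|\lambda_j|,\frac{\sigma}{k^\gamma}\Big\}+C_1e^{7k}\sigma\qquad\text{for all }k\ge1. \tag{3}
$$
*In particular, $k=\lceil(\log r)/14\rceil$ gives error at most $C_\alpha\psi_\gamma(r)\sqrt d$. For $\gamma=2$, this rate is attained without knowledge of $r$ by*
$$
\hat\tau=\max_{1\le k\le\lceil\log n\rceil}\big(\hat\tau_k-C_1e^{7k}\sigma\big).
$$

When there are few pure communities, a search over labelings does better.

**Theorem 3.2.** *If $2\le K\le\sqrt n$ and $1\le d\le n/3$, then $\mathcal E^\circ(\tau;\mathcal B(K,d))\lesssim\sqrt{dK\log K}$.*

### 3.2 Lower Bounds for $\tau$

Our first lower bound holds for each degree profile, even when $\theta$ is known up to one scalar. Let $\mathcal P_\gamma(r,\vartheta)$ consist of the models in which all nodes are pure, $\theta=t\vartheta$ with $t^2\in[\frac12,\frac32]$, $\operatorname{rank}P\le r$, and the entries of $P$ lie in $[\frac13,3]$. For $\gamma=2$ we also require $P\succeq0$. On this class $\tau=\|\theta\|^2$.

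**Theorem 3.3.** *Let $\vartheta\in(0,\frac12]^n$ and $D=\|\vartheta\|^2\ge\frac12$. Then*
$$
\mathcal E(\tau;\mathcal P_\gamma(r,\vartheta))\gtrsim\sqrt D,\qquad \mathcal E^\circ(\tau;\mathcal P_\gamma(r,\vartheta))\gtrsim\min\{D,\ \psi_\gamma(r)\sqrt D\}.
$$
*The first bound uses only models with at most two communities.*

**Theorem 3.4.** *If $2\le K\le\sqrt n$ and $1\le d\le n/3$, then $\mathcal E^\circ(\tau;\mathcal B(K,d))\gtrsim\min\{d,\sqrt{dK\log K}\}$. This remains true if $P$ must be positive definite.*

Take $\vartheta_i^2=d/(2n)$ in Theorem 3.3, and note that the estimator $0$ has error at most $3d$. This gives the minimax rates.

**Corollary 3.1.** *For $1\le d\le n/3$, the minimax errors for $\tau$ have the following orders.*

| Class | With loops | Without loops | $\mathcal E^\circ=o(d)$ as $d\to\infty$ iff |
|---|---|---|---|
| $\mathcal Q_2(r,d)$ | $\sqrt d$ | $\min\{d,\ \sqrt d\,r/\log^2r\}$ | $r=o(\sqrt d\log^2d)$ |
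| $\mathcal Q_1(r,d)$, $rd\le n$ | $\sqrt d$ | $\min\{d,\ \sqrt d\,r/\log r\}$ | $r=o(\sqrt d\log d)$ |
| $\mathcal B(K,d)$, $2\le K\le\sqrt n$ | $\sqrt d$ | $\min\{d,\ \sqrt{dK\log K}\}$ | $K=o(d/\log d)$ |

**Remark 1.** The hard models in Theorem 3.3 have many pure communities and a singular $P$. For $\gamma=2$, the same matrices $H$ also arise from mixed memberships with $P$ equal to the identity (Section B.4). The first row therefore holds with $r=K$ even when $P=I_K$ is known. In that representation $\|\theta\|^2$ exceeds $\tau$.

### 3.3 Optimal Rates for $\Theta$ and $P$

Without an eigenvalue condition, an individual $\theta_i$ needs some other assumption. To see this, start from $H=\vartheta\vartheta^T$ and place node $i$ in a community of its own, with $P_{12}=2^{-1/2}$ and $\theta_i=\sqrt2\,\vartheta_i$. Only the entry $H_{ii}$ changes. We exclude this by the usual requirement that degrees carry little information about communities. Define
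$$
\bar P=\frac{\sum_{i,j}H_{ij}}{\|\theta\|_1^2},\qquad\beta_i=\frac{\sum_jH_{ij}}{\theta_i\|\theta\|_1}.
$$
Here $\bar P$ is the average entry of $P$, with communities weighted by $\Pi^T\theta$, and $\beta_i$ is the average connectivity of node $i$.

**Assumption 4** (class $\mathcal R_\gamma=\mathcal R_\gamma(r,\vartheta,\eta)$).

(a) $\vartheta_j/2\le\theta_j\le2\vartheta_j$ for all $j$, $\operatorname{rank}P\le r$, the entries of $P$ lie in $[\frac13,3]$, and $P\succeq0$ if $\gamma=2$.

(b) Near regularity: $|\beta_j/\bar P-1|\le\eta$ for all $j$.

(c) Near purity on average: $|\tau/\|\theta\|^2-1|\le\eta$.

**Theorem 3.5.** *Let $\vartheta_{\max}\le c_0$ for a small absolute constant $c_0$, and also $\vartheta_{\max}^2\le1/(4r)$ if $\gamma=1$. Let $1/\|\vartheta\|\le\eta\le\frac14$, and let node $i$ satisfy $\vartheta_i\|\vartheta\|_1\ge1$. Put $\varepsilon=\min\{1,\ \eta+\psi_\gamma(r)/\|\vartheta\|\}$. Then*
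$$
\mathcal E^\circ(\theta_i;\mathcal R_\gamma)\asymp\sqrt{\frac{\vartheta_i}{\|\vartheta\|_1}}+\vartheta_i\,\varepsilon,\qquad\mathcal E^\circ(\bar P;\mathcal R_\gamma)\asymp\varepsilon .
$$
*With loops, the same statements hold with $\varepsilon=\eta$.*

Let $\bar\theta=\|\theta\|_1/n$, and suppose that $\eta=1/\|\vartheta\|$ and $\|\theta\|^2\asymp n\bar\theta^2$. With loops, the rate is $n^{-1/2}\big(\sqrt{\theta_i/\bar\theta}+\theta_i/\bar\theta\big)$ for every rank. This is the two-term rate that Jiang and Fan (2024) give for their class with fixed $K$. Erasing the loops leaves the first term unchanged and multiplies the second by $\psi_\gamma(r)$, until it reaches order $\theta_i$.

## 4. An Example

Let $\epsilon_{\cdot1},\dots,\epsilon_{\cdot s}$ be orthogonal sign vectors, each orthogonal to $\mathbf 1$. Let $d/n$ be small, let $s\asymp\sqrt d\log d$, and set
$$
H_{ij}=\frac d{2n}\Big(1+\frac1{2s}\sum_{k=1}^s\epsilon_{ik}\epsilon_{jk}\Big).
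$$
This is a pure, regular model with $\theta_i^2=3d/(4n)$ and $\bar P=2/3$. Its leading eigenvalue is $d/2$. The other $s$ eigenvalues equal $d/(4s)\asymp\sqrt d/\log d$, far below the Kesten–Stigum scale $\sqrt d$.

Even with $H$ known, keeping only the eigenvalues above that scale gives $\theta_i^2=d/(2n)$ and $\bar P=1$. Theorem 3.5 estimates both quantities from $X^\circ$ with relative error $O(1/\log d)$.

## 5. Discussion

We have found the minimax cost of erasing the diagonal in three classes of DCMM models. The estimators use an upper bound $d$ as input. Their constants are large, and we make no claim about numerical performance.

Two questions remain open. The estimator of Theorem 3.2 takes exponential time, and we do not know whether polynomial time can improve on the factor $K/\log^2K$ for pure communities with $P\succeq0$. We also do not know the rates in the last two rows of Corollary 3.1 when $rd>n$ or $K>\sqrt n$, respectively.

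## Appendix A. Basic Results

**Lemma A.1.** *Let $W$ have independent centered complex entries with $\mathbb E|W_{ij}|^2\le v_iv_j$, where $v_i\ge0$. If $R$ is deterministic and $\kappa_R:=\sum_{i,j}v_iv_j|R_{ij}|^2\le\frac12$, then $\mathbb E|\det(I+RW)-1|^2\le2\kappa_R$.*

**Lemma A.2.** *If a random function $h$ is analytic near $\{|z|\le\frac12\}$, then $\mathbb E\sup_{|z|\le1/4}|h(z)|^2\le4\sup_{|z|=1/2}\mathbb E|h(z)|^2$.*

**Lemma A.3.** *The polynomial $p_k$ has degree at most $2k$, equals $u+O(u^3)$ at zero, and has absolute coefficient sum at most $49^k$. For $\gamma=2$, $0\le p_k(u)\le\frac43\min\{u,k^{-2}\}$ on $[0,1]$. For $\gamma=1$, $|p_k(u)|\le\min\{|u|,k^{-1}\}$ on $[-1,1]$.*

**Lemma A.4.** *Let $L\ge3$ and $y_0=(6L^2)^{-\gamma/2}$. There are probability measures $\mu_0,\mu_1$, on $[0,1]$ if $\gamma=2$ and on $[-1,1]$ if $\gamma=1$, whose moments of orders $3,\dots,L$ agree and which satisfy*
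$$
\int|y|\,d\mu_0\le y_0,\qquad\int|y|\,d\mu_1\le y_0,\qquad\int y\,d(\mu_0-\mu_1)\ge y_0/4 .
$$

**Lemma A.5.** *Let $\vartheta\in(0,\frac12]^n$ and $\frac12\vartheta_i\vartheta_j\le h_{ij}\le\frac32\vartheta_i\vartheta_j$. Let $v\in\{0,\pm1\}^n$ be random, with independent uniform signs given its support, and let $v'$ be an independent copy. For $|a|\le\frac12$, let $Q_a$ be the law, averaged over $v$, of the loopless graph with edge probabilities $h_{ij}+a\vartheta_i\vartheta_jv_iv_j$. For probability measures $\mu,\mu'$ on $[-\frac12,\frac12]$,*
$$
4\,\mathrm{TV}^2\Big(\int Q_a\,d\mu,\int Q_a\,d\mu'\Big)\le\sum_{\ell\ge3}\Gamma_\ell\Big(\int a^\ell\,d(\mu-\mu')\Big)^2,\qquad\Gamma_\ell:=\frac{2^\ell}{\ell!}\,\mathbb E\Big(\sum_i\vartheta_iv_iv_i'\Big)^{2\ell}.
$$
*If $v$ has full support, then $\Gamma_\ell\le(4\|\vartheta\|^2)^\ell$.*

**Lemma A.6.** *Suppose two priors give mass at least $0.9$ to subsets $\mathcal S_0$ and $\mathcal S_1$ of a class, respectively. Suppose also that every value of $f$ on $\mathcal S_0$ differs from every value on $\mathcal S_1$ by at least $2\delta$, and that the two marginal laws of the data are within $0.1$ in total variation. Then the minimax error for $f$ is at least $\delta$.*

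### A.1 Proofs of Basic Lemmas

**Proof of Lemma A.1.** By the Cauchy–Binet formula,
$$
\det(I+RW)-1=\sum_{k\ge1}\ \sum_{|S|=|S'|=k}\det R_{S,S'}\det W_{S',S}.
$$
Distinct square-free monomials in the entries of $W$ are orthogonal. Thus distinct minors are orthogonal, and $\mathbb E|\det W_{S',S}|^2\le k!\prod_Sv_i\prod_{S'}v_j$.

Put $\tilde R_{ij}=\sqrt{v_iv_j}R_{ij}$. The sum of $|\det\tilde R_{S,S'}|^2$ over sets of size $k$ is the $k$th elementary symmetric function of the squared singular values of $\tilde R$. It is therefore at most $\kappa_R^k/k!$. The second moment is at most $\sum_{k\ge1}\kappa_R^k\le2\kappa_R$. ∎

**Proof of Lemma A.2.** For $|z|\le\frac14$, Cauchy's formula bounds $|h(z)|$ by twice the mean of $|h|$ on the circle of radius $\frac12$. Square, apply Jensen's inequality and take expectations. ∎

**Proof of Lemma A.3.** Since $\mathsf T_k'(1)=k^2$ and $\mathsf T_k''(1)=k^2(k^2-1)/3$, we have $b_k(u)=u-\frac{k^2-1}3u^2+O(u^3)$. Also $b_k(\sin^2\varphi)=\sin^2(k\varphi)/k^2$, so $0\le b_k(u)\le\min\{u,k^{-2}\}$ on $[0,1]$. This gives the expansion and the pointwise bound for $\gamma=2$. For $\gamma=1$, the polynomial $p_k$ is odd and $p_k(\sin\varphi)=\sin((2k-1)\varphi)/(2k-1)$.

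The Chebyshev recurrence bounds the absolute coefficient sums of $\mathsf T_k(1-2u)$ and $\mathsf T_{2k-1}(u)$ by $7^k$ and $9^k$. The bound $49^k$ follows. ∎

**Proof of Lemma A.4.** For $0\le j\le L$, let
$$
t_j=\frac12\Big(\frac1{3L^2}+\sin^2\frac{j\pi}{2L}\Big),\qquad y_j=t_j^{\gamma/2},\qquad\nu_j=\delta_j\,(y_0/y_j)^3,
$$
where $\delta_0=\delta_L=\frac12$ and $\delta_j=1$ otherwise. Since $t_j$ is affine in $\cos(j\pi/L)$, discrete cosine orthogonality gives
$$
\sum_j(-1)^j\delta_jf(t_j)=0\qquad\text{for every polynomial $f$ of degree less than }L. \tag{4}
$$
From $\sin(j\pi/2L)\ge j/L$ we get $(y_0/y_j)^2\le1/(1+3j^2)$. As $\sum_{j\ge1}(1+3j^2)^{-1}<\frac12$, it follows that $\sum_j\nu_jy_j\le y_0$, and hence $\sum_j\nu_j\le1$. The terms $\nu_jy_j$ decrease in $j$, so $\sum_j(-1)^j\nu_jy_j\ge y_0/2-y_0/4$.

For $\gamma=2$, let $\mu_0$ put mass $\nu_j$ at $y_j$ for even $j$, and let $\mu_1$ do so for odd $j$. For $\gamma=1$, let $\mu_0$ put mass $\nu_j$ at $(-1)^jy_j$ for all $j$, and let $\mu_1$ be its reflection. In each case put the remaining mass at zero.

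For $\gamma=2$, the moments match by (4) with $f(t)=t^{\ell-3}$. For $\gamma=1$, even moments match by symmetry, and odd ones by (4) with $f(t)=t^{(\ell-3)/2}$. ∎

**Proof of Lemma A.5.** Put $\Lambda_a=dQ_a/dQ_0$, $\zeta_i=v_iv_i'$ and
$$
\omega_{ij}=\frac{\vartheta_i^2\vartheta_j^2}{h_{ij}(1-h_{ij})}\le4\vartheta_i\vartheta_j .
$$
Independence of the edges gives
$$
\mathbb E_{Q_0}\Lambda_a\Lambda_{a'}=\mathbb E\prod_{i<j}(1+aa'\omega_{ij}\zeta_i\zeta_j)=:\sum_{\ell\ge0}\Gamma'_\ell\,(aa')^\ell .
$$
Here $\Gamma_\ell'$ is a sum over simple graphs with $\ell$ edges. Only graphs with all degrees even contribute, so $\Gamma_1'=\Gamma_2'=0$. Every monomial in $\zeta$ has nonnegative expectation, and therefore
$$
0\le\Gamma_\ell'\le\frac1{\ell!}\,\mathbb E\Big(4\sum_{i<j}\vartheta_i\vartheta_j\zeta_i\zeta_j\Big)^\ell\le\Gamma_\ell .
$$
Now use $4\,\mathrm{TV}^2\le\mathbb E_{Q_0}\big(\int\Lambda_a\,d(\mu-\mu')\big)^2$. The last claim follows by comparing the moments of independent uniform signs $\epsilon_i$ with Gaussian moments:
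$$
\mathbb E\Big(\sum_ix_i\epsilon_i\Big)^{2\ell}\le2^\ell\ell!\,\|x\|^{2\ell}. \tag{5}
$$
∎

**Proof of Lemma A.6.** Suppose an estimator has error below $\delta$ with probability at least $\frac34$ throughout the class. It yields a test between the two priors whose error probabilities sum to at most $2(\frac14+0.1)=0.7$. But this sum is at least $1-\mathrm{TV}\ge0.9$. ∎

## Appendix B. Proofs of Main Theorems and Propositions

### B.1 Proof of Proposition 3.1

Put $\kappa=d/\sigma^2=\alpha/C_0^2$ and $|H|=(H^2)^{1/2}$. We use the assumptions only through the existence of $\phi\in[0,1]^n$ with
$$
H_{ij}\le3\phi_i\phi_j,\qquad\|\phi\|^2\le d,\qquad\sum_i|H|_{ii}^2\le9d. \tag{6}
$$
Under Assumption 1, take $\phi_i=\sqrt{H_{ii}}$. Under Assumption 2, take $\phi=\theta$ and let $E$ be the projection onto the range of $H$. Then Cauchy–Schwarz gives $|H|_{ii}^2\le(H^2)_{ii}E_{ii}\le(9d/r)E_{ii}$, and $\operatorname{tr}E\le r$.

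Unless stated otherwise, $|z|\le\frac12$ and $w=0$. A prime denotes $\partial_w$ at $(0,0)$.

**Step 1: bounds on $A$.** For real $x$ we have $|q_{z,0}(x)|\ge\frac34(1+x^4)^5$. The cofactors of $I+xA$ are polynomials in $x$ of degree at most $20$ with bounded coefficients. Cramer's rule and the identity $x(I+xA)^{-1}A=I-(I+xA)^{-1}$ give
$$
\|(I+xA)^{-1}\|+(1+|x|)\,\|(I+xA)^{-1}A\|\le C\qquad(x\in\mathbb R). \tag{7}
$$

**Step 2: factorization.** Write $H/\sigma=ZJZ^T$, where $G:=Z^TZ=\operatorname{diag}(|x_j|)$ and $J=\operatorname{diag}(\operatorname{sign}x_j)$. By (6), the rows of $Z$ satisfy $\sum_i\|Z_i\|^4\le9\kappa$.

Let $\tilde Z$ have rows $\sqrt{21}\,e_{g_i}\otimes Z_i$. Since $A$ has zero diagonal,
$$
M:=\mathbb E[Y\mid g]=\tilde Z(A\otimes J)\tilde Z^T .
$$
Moreover $\tilde Z^T\tilde Z=I\otimes G+\Delta$, where
$$
\Delta=\sum_i(21\,e_{g_i}e_{g_i}^T-I)\otimes Z_iZ_i^T .
$$
Let $N=(I+A\otimes JG)^{-1}(A\otimes J)$. It is the direct sum of the blocks $\pm(I+x_jA)^{-1}A$. Its derivative $N'$ has blocks $\pm(I+x_jA)^{-1}A'(I+x_jA)^{-1}$. So (7) gives $\|N\|,\|N'\|\le C$.

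Put $R=(I+M)^{-1}$, which exists on the event of Step 3, and $W=Y-M$. Sylvester's determinant identity and (2) give
$$
\det(I+Y)=\prod_jq_{z,w}(x_j)\cdot\det(I+N\Delta)\cdot\det(I+RW). \tag{8}
$$
By continuity, (8) also holds for $(z,w)$ near the origin.

**Step 3: the second factor.** The matrix $\Delta$ is a sum of independent centered terms. Hence $\mathbb E\|\Delta\|_F^2\le C\kappa$, and $\mathbb E|\operatorname{tr}(B\Delta)|^2\le C\kappa\|B\|^2$ for every deterministic $B$. By Markov's inequality and Lemma A.2, with probability at least $1-C\kappa$,
$$
\|\Delta\|_F\le c,\qquad\sup_{|z|\le1/4}|\operatorname{tr}(N\Delta)|\le1,\qquad|\operatorname{tr}(N'\Delta)|\le1 .
$$
Here $c\le1$ is chosen so that $\|N\Delta\|_F\le\frac12$ for all $|z|\le\frac12$. Fix such a $g$.

We have $|\operatorname{tr}((N\Delta)^j)|\le2^{-j}$ for $j\ge2$. The logarithmic series thus shows that $\log\det(I+N\Delta)$ is analytic and bounded by $C$ on $|z|\le\frac14$. Its $w$-derivative at the origin is
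$$
\operatorname{tr}(N'\Delta)-\operatorname{tr}\big((I+N\Delta)^{-1}N\Delta N'\Delta\big),
$$
which is also bounded by $C$.

**Step 4: bounds on $R$.** The Woodbury identity gives $R=I-\tilde Z(I+N\Delta)^{-1}N\tilde Z^T$. Let $S=I\otimes(I+G)^{1/2}$. Then $\|\tilde ZS^{-1}\|^2\le1+\|\Delta\|\le2$, and (7) bounds the norms of $SN$, $NS$ and $SNS$ by $C$. Since
$$
S(I+N\Delta)^{-1}NS=SNS-SN\Delta(I+N\Delta)^{-1}NS,
$$
we obtain $\|R\|\le C$. Next, $R'=-RM'R$, so $\|R'\|_F\le C\|H\|_F/\sigma\le Cd/\sigma\le C\sqrt d$. Using $2\phi_i\phi_j\le\phi_i^2+\phi_j^2$ for $R$, and $\phi_i\le1$ for $R'$, we get
$$
\sum_{i,j}\phi_i\phi_j|R_{ij}|^2\le Cd,\qquad\sum_{i,j}\phi_i\phi_j|R'_{ij}|^2\le Cd. \tag{9}
$$

**Step 5: the third factor.** Given $g$, the entries of $W$ are independent by (2). They are centered, with $\mathbb E|W_{ij}|^2\le C\phi_i\phi_j/\sigma^2$ for $|z|,|w|\le\frac12$. Consider
$$
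h_1(z)=\det(I+R_{z,0}W_{z,0})-1,\qquad h_2(w)=\det\big(I+(R_{0,0}+wR')W_{0,w}\big)-1 .
$$
By (9) and Lemma A.1, both have second moment at most $C\kappa$ on the disc of radius $\frac12$. By Lemma A.2, with probability at least $1-C\kappa$, both have modulus at most $\frac12$ on the disc of radius $\frac14$.

On this event $\log\det(I+RW)$ is analytic and bounded for $|z|\le\frac14$. The function $1+h_2$ has the same value and derivative at zero as $w\mapsto\det(I+R_{0,w}W_{0,w})$. Cauchy's estimate therefore bounds the $w$-derivative of $\log\det(I+RW)$ at the origin by $4$.

**Step 6: conclusion.** Choose $C_0$ so that the total failure probability $C\kappa$ is at most $\alpha$. The first factor in (8) contributes $-c_\ell\sum_ju(x_j)^\ell$ to the coefficient of $z^\ell$ in $F(z,0)$. It contributes $\sum_jx_j^4u(x_j)$ to $\partial_wF(0,0)$. By Steps 3 and 5 and Cauchy's estimates, the other two factors contribute at most $C4^\ell$ and $C$, respectively. Since $c_\ell\ge1/\ell$, the proposition follows. ∎

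### B.2 Proof of Theorem 3.1

By (1), $x=x^4u-\sum_{\ell\ge3}p_{k,\ell}u^\ell+p_k(u)$. Sum this over $x=x_j$. Proposition 3.1 and Lemma A.3 then give
$$
\Big|\hat\tau_k-\tau+\sigma\sum_jp_k(u(x_j))\Big|\le C\sigma\big(1+2k\cdot49^k16^k\big)\le C_1e^{7k}\sigma. \tag{10}
$$
The pointwise bounds of Lemma A.3 yield (3). For $k=\lceil(\log r)/14\rceil$, the right side of (3) is at most $C\sigma(\psi_\gamma(r)+\sqrt r)\le C\sigma\psi_\gamma(r)$.

For $\gamma=2$, the sum in (10) is nonnegative. Every term in the maximum defining $\hat\tau$ is then at most $\tau$. The term with the above $k$ is at least $\tau-C\sigma\psi_2(r)$. ∎

### B.3 Proof of Theorem 3.2

We use least squares over a net, following the local entropy method of Le Cam (1973). Put $\rho=d/n$ and $\mathsf e=n\log K$. Let $\mathcal H$ be the set of matrices $H$ in $\mathcal B(K,d)$. Measure distance by $\|B\|_\circ^2=\sum_{i<j}B_{ij}^2$.

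We need the following theorem of Warren (1968): $m\ge p$ real polynomials of degree at most $3$ in $p$ variables realize at most $(12em/p)^p$ sign vectors in $\{\pm1\}^m$.

**Entropy.** Fix the community labels. Then $H$ is a cubic polynomial in $p\le n+K^2\le2n$ parameters. Take $T\ge 2$ such matrices in a ball with center $H_0$ and radius $t$, at pairwise distances at least $t/2$.

The vectors $\big((H-H_0)_{i<j},\,t\big)$ have pairwise angles at least $\frac14$. A uniformly random hyperplane through the origin thus separates any given pair with probability at least $1/(4\pi)$. By a union bound, some $m=\max\{p,\lceil C\log T\rceil\}$ hyperplanes give all $T$ points distinct sign vectors. Warren's theorem gives $T\le(12em/p)^p$, and hence $\log T\le Cp$.

There are at most $K^n$ labelings. So the part of $\mathcal H$ in any ball is covered by $\exp(C\mathsf e)$ balls of half the radius. Iterating, a ball of radius $2^j\delta$ contains at most $\exp(C(j+2)\mathsf e)$ points of any $\delta$-separated subset of $\mathcal H$.

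**Estimation.** Let $\delta^2=C_2\rho\,\mathsf e$ with $C_2$ large. Let $\hat H$ minimize the distance to $X^\circ$ over a maximal $\delta$-separated subset of $\mathcal H$. Let $H_*$ be a point of this subset within $\delta$ of $H$.

If $\hat H=H_*+B$ with $\|B\|_\circ\ge4\delta$, then minimality implies
$$
\sum_{i<j}B_{ij}(X_{ij}-H_{ij})\ge\|B\|_\circ^2/4 .
$$
Since $H_{ij},|B_{ij}|\le3\rho$, Bernstein's inequality bounds the probability of this event, for fixed $B$, by $\exp(-c\|B\|_\circ^2/\rho)$. Summing over dyadic shells gives a total of at most
$$
\sum_{j\ge2}\exp\big(C(j+3)\mathsf e-c\,4^jC_2\,\mathsf e\big)\le\tfrac14 .
$$
Outside this event, $\|\hat H-H\|_\circ\le5\delta$. The diagonal contributes at most $n\rho^2\le d$ to $\|\hat H-H\|_F^2$, so $\|\hat H-H\|_F^2\lesssim d\log K$. Finally, $\hat H-H$ has rank at most $2K$, and therefore
$$
|\operatorname{tr}\hat H-\tau|\le\sqrt{2K}\,\|\hat H-H\|_F\lesssim\sqrt{dK\log K}. \qquad∎
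$$

### B.4 Proof of Theorem 3.3

Let $\epsilon_{ik}$ be independent uniform signs. For $s\le r-1$ and $\sum_{k\le s}|a_k|\le\frac12$, set
$$
H_{ij}=\vartheta_i\vartheta_j\Big(1+\sum_{k=1}^sa_k\epsilon_{ik}\epsilon_{jk}\Big). \tag{11}
$$
Take the sign patterns as communities. Then (11) is a pure model with
$$
\theta_i^2=\vartheta_i^2\Big(1+\sum_ka_k\Big),\qquad P_{\epsilon\epsilon'}=\frac{1+\sum_ka_k\epsilon_k\epsilon'_k}{1+\sum_ka_k},\qquad\tau=D\Big(1+\sum_ka_k\Big).
$$
It lies in $\mathcal P_1(r,\vartheta)$, and in $\mathcal P_2(r,\vartheta)$ when all $a_k\ge0$.

**With loops.** Take $s=1$, and compare $a_1=0$ with $a_1=a:=1/(8\sqrt D)$. By Lemma A.5, the laws of $X^\circ$ satisfy $4\,\mathrm{TV}^2\le\sum_{\ell\ge3}16^{-\ell}$, so $\mathrm{TV}<0.01$.

The loop probabilities do not depend on the signs, so the loops are independent of $X^\circ$. Their $\chi^2$-divergence is at most $\exp(\frac43a^2D)-1=e^{1/48}-1$, which gives total variation below $0.08$. The two values of $\tau$ differ by $\sqrt D/8$. Lemma A.6 proves the first claim.

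**Without loops.** For an integer $s$, let $L=\lceil2\log_2s\rceil$. Take $\mu_0,\mu_1,y_0$ from Lemma A.4, and put $f(s)=sy_0\asymp\psi_\gamma(s)$. Let $s_0$ be a large absolute constant. Choose the largest $s\in[s_0,r-1]$ with $f(s)\le\sqrt D/2$.

If there is no such $s$, then $r$ or $D$ is bounded by a constant, and the first claim suffices. Otherwise, since $f(s+1)\le2f(s)$,
$$
f(s)\gtrsim\min\{\psi_\gamma(r),\sqrt D\}. \tag{12}
$$
Under prior $j\in\{0,1\}$, draw $\xi_1,\dots,\xi_s$ independently from $\mu_j$ and put $a_k=\xi_k/(4\sqrt D)$. If $\sum_k|a_k|>\frac12$, let the graph be empty.

We pass from one prior to the other by changing the law of one $\xi_k$ at a time. At step $k$, condition on $(\xi_l,\epsilon_{\cdot l})_{l\ne k}$, whose law is the same on both sides. By Chernoff's bound, $\sum_{l\ne k}|\xi_l|\le2f(s)$ except with probability $e^{-f(s)/3}$. On this event, $\sum_l|a_l|\le\frac38$ for every value of $\xi_k$.

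Apply Lemma A.5, absorbing the other terms of (11) into $h_{ij}$. The conditional laws of $X^\circ$ satisfy
$$
4\,\mathrm{TV}^2\le\sum_{\ell>L}(4D)^\ell\cdot4\,(16D)^{-\ell},
$$
so $\mathrm{TV}\le2^{-L}$. Summing over the $s$ steps, the marginal laws under the two priors are within
$$
s\big(2^{-L}+e^{-f(s)/3}\big)\le0.1
$$
in total variation, provided $s_0$ is large.

Under each prior, $\sum_k\xi_k$ has variance at most $f(s)$, and the two means differ by at least $f(s)/4$. With probability at least $0.95$, the sum is within $f(s)/16$ of its mean and $\sum_k|\xi_k|\le2f(s)$. On these events,
$$
\sum_k|a_k|\le a_*:=\frac{f(s)}{2\sqrt D}\le\frac14,\qquad\text{and the two ranges of }\sum_ka_k\text{ are at least }\frac{a_*}{16}\text{ apart}. \tag{13}
$$
The values of $\tau$ therefore differ by at least $f(s)\sqrt D/32$. Lemma A.6 and (12) complete the proof. ∎

**Proof of Remark 1.** For $a_k\ge0$, put $w_k=a_k+(1-\sum_la_l)/s$, so that $w_k\ge a_k$ and $\sum_kw_k=1$. Use $2s$ communities $(k,\pm)$ with $P=I$, and set
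$$
\theta_i\pi_i(k,\pm)=\vartheta_i\big(\sqrt{w_k}\pm\sqrt{a_k}\,\epsilon_{ik}\big)/\sqrt2\ \ge0 .
$$
This reproduces (11). Now apply the argument above with $r=\lfloor K/2\rfloor+1$. ∎

### B.5 Proof of Theorem 3.4

For bounded $K$, the two-community bound in Theorem 3.3 suffices. Assume that $K$ is large. Put $s=\lfloor(K-1)/2\rfloor$, $b=\lfloor n/(2s)\rfloor$, $D=d/2$ and $\rho_0=D/n$. Since $n\ge K^2$, we have $b\ge s$ and $n/4\le sb\le n/2$.

Draw disjoint sets $S_1,\dots,S_s$ of size $b$ uniformly at random. Let $v_{\cdot k}$ consist of independent uniform signs on $S_k$ and zeros elsewhere. We compare $H_{ij}=\rho_0$ with
$$
H_{ij}=\rho_0\Big(1+a\sum_{k=1}^sv_{ik}v_{jk}\Big),\qquad a=\frac12\min\Big\{1,\sqrt{\frac{s\log s}D}\Big\}.
$$
The second model has at most $2s+1\le K$ pure communities and $P\succeq0$. Both models lie in $\mathcal B(K,d)$. Their traces differ by at least $aD/4\asymp\min\{d,\sqrt{dK\log K}\}$.

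Switch on the $s$ terms one at a time, conditioning at step $k$ on all $v_{\cdot l}$ with $l\ne k$. Then $S_k$ is uniform in a pool of at least $n/2$ nodes. Let $O$ be the size of the intersection of two independent copies of $S_k$. Any $j$ given nodes all lie in $S_k$ with probability at most $s^{-j}$. Hence
$$
\mathbb P(O\ge j)\le\mathbb E\binom Oj\le\binom bjs^{-j}\le\Big(\frac{eb}{js}\Big)^j,\qquad\mathbb EO^3\lesssim(b/s)^3 .
$$
Let $U$ be a sum of $O$ independent uniform signs, and put $t=2a^2\rho_0$. Then $tb\le\frac14\log s$. By Lemma A.5, each step satisfies
$$
4\,\mathrm{TV}^2\le\mathbb E\sum_{\ell\ge3}\frac{(tU^2)^\ell}{\ell!}.
$$
Given $O\le1/(4t)$, inequality (5) bounds the conditional expectation by $\sum_{\ell\ge3}(2tO)^\ell\le2(2tO)^3$. For larger $O$, the sum is at most $e^{tO^2}\le e^{tbO}$. Thus
$$
4\,\mathrm{TV}^2\le C\Big(\frac{tb}s\Big)^3+\sum_{j>1/(4t)}\Big(\frac{4e\,tb\,e^{tb}}s\Big)^j .
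$$
For large $s$, the ratio in the series is at most $s^{-1/2}$, and $1/(4t)\ge b/\log s\ge6$. So $\mathrm{TV}^2\lesssim(\log s/s)^3$ at each step. The total distance is $O(s^{-1/2}\log^{3/2}s)$, which is below $0.05$ for large $s$. Lemma A.6 gives the bound.

Replacing $P$ by $(1-\delta)P+\delta I$ makes it positive definite and leaves $\tau$ unchanged. The change in total variation tends to zero as $\delta\downarrow0$. ∎

### B.6 Proof of Theorem 3.5

Put $D=\|\vartheta\|^2\ge16$. Note that $\|\theta\|_1\ge\|\theta\|^2\ge D/4$ and $\mathcal R_\gamma\subset\mathcal Q_\gamma(r,4D)$.

**Upper bounds.** If $\varepsilon$ exceeds a small constant, the estimators $\vartheta_i$ and $1$ suffice. Otherwise, let $\hat\tau$ be the estimator of Theorem 3.1 with $\alpha=0.1$, or $\operatorname{tr}X$ if loops are observed. By Assumption 4(c), $\hat\tau=\|\theta\|^2(1+O(\varepsilon))$ with probability at least $0.9$. Define
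$$
\hat d_j=\sum_{l\ne j}X_{jl},\qquad V=\sum_j\hat d_j(\hat d_j-1),\qquad\hat\theta_i=\hat d_i\sqrt{\hat\tau/V},\qquad\hat{\bar P}=\frac V{\hat\tau\sum_j\hat d_j}.
$$
Write $d_j=\mathbb E\hat d_j$ and $\varsigma=\bar P\|\theta\|_1\asymp\|\theta\|_1$. By Assumption 4(b),
$$
d_j=\beta_j\theta_j\|\theta\|_1-H_{jj}=\varsigma\theta_j(1+O(\eta)).
$$
Since $\sum_lH_{jl}^2\le9\theta_j^2\|\theta\|^2$, it follows that $\mathbb EV=\varsigma^2\|\theta\|^2(1+O(\eta))$.

Splitting $V-\mathbb EV$ into its linear and quadratic parts in $X-H$ gives
$$
\operatorname{Var}V\le8\sum_jd_j^3+2\sum_jd_j^2\lesssim\|\theta\|_1^3\|\theta\|^2\lesssim\big(\varsigma^2\|\theta\|^2\big)^2/D^2 .
$$
Also $\operatorname{Var}\hat d_i\le d_i$ and $\operatorname{Var}\sum_j\hat d_j\le2\sum_jd_j$. By Chebyshev's inequality, with probability at least $0.9$,
$$
V=\varsigma^2\|\theta\|^2(1+O(\eta)),\qquad\sum_j\hat d_j=\varsigma\|\theta\|_1(1+O(\eta)),\qquad\hat d_i=d_i+O(\sqrt{d_i}).
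$$
Substituting these into the two estimators gives both upper bounds.

**Lower bounds.** It suffices to obtain each term separately. The first two arguments apply with or without loops.

(i) *The term $\sqrt{\vartheta_i/\|\vartheta\|_1}$.* As in Jiang and Fan (2024), we perturb one degree parameter. Take $K=1$ and $\theta=\vartheta$, and multiply $\theta_i$ by $1+\delta$, where $\delta=c(\vartheta_i\|\vartheta\|_1)^{-1/2}$. The Kullback–Leibler divergence is at most $C\delta^2\vartheta_i\|\vartheta\|_1=Cc^2$. Apply Pinsker's inequality and Lemma A.6.

(ii) *The terms in $\eta$.* Take $K=2$, $P_{12}=1-2\eta$, all $\pi_j=(\frac12,\frac12)$, and $\theta=\vartheta/\sqrt{1-\eta}$. This model lies in $\mathcal R_\gamma$ and has $\bar P=1-\eta$. It has the same $H$ as the model with $K=1$ and $\theta=\vartheta$.

(iii) *The terms in $\psi_\gamma(r)$.* Use the priors of Section B.4. They satisfy (13) with $a_*\gtrsim\min\{1,\psi_\gamma(r)/\sqrt D\}$; in the case $s=1$, take $a_*=1/(8\sqrt D)$. Assumptions 4(a) and 4(c) hold on the events in (13). With $\bar\epsilon_k=\sum_j\vartheta_j\epsilon_{jk}/\|\vartheta\|_1$, we have
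$$
\beta_j=\frac{1+\sum_ka_k\epsilon_{jk}\bar\epsilon_k}{1+\sum_ka_k},\qquad\bar P=\frac{1+\sum_ka_k\bar\epsilon_k^2}{1+\sum_ka_k},\qquad\mathbb E\bar\epsilon_k^2=\frac D{\|\vartheta\|_1^2}\le\frac{c_0^2}D .
$$
By Markov's inequality, $\sum_k|a_k|\bar\epsilon_k^2\le20c_0^2a_*/D$ outside a further event of probability $0.05$. Cauchy–Schwarz then gives $\sum_k|a_k\bar\epsilon_k|\le5c_0a_*/\sqrt D$. For small $c_0$, Assumption 4(b) therefore holds, and
$$
\theta_i=\vartheta_i\Big(1+\sum_ka_k\Big)^{1/2},\qquad\bar P=\frac{1+O(c_0^2a_*)}{1+\sum_ka_k}.
$$
By (13), the two priors separate $\theta_i$ by $c\vartheta_ia_*$ and $\bar P$ by $ca_*$. Lemma A.6 completes the proof. ∎
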